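# A short existence proof for nonconvex equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castellani, Pappalardo, and Passacantando proved that an equilibrium problem on a nonempty closed set is solvable if its bifunction satisfies the triangle inequality, a weak coercivity condition, and lower semicontinuity from above. The setting is a metric space with a topology for which closed balls are compact and the distance is lower semicontinuous. We give a simpler, self-contained proof based on a descent sequence. It needs the semicontinuity of only one section of the bifunction. Compactness and semicontinuity from above are understood either both through sequences or both through nets, and an example shows that some such convention is necessary.

**Keywords:** Equilibrium problems; triangle inequality; lower semicontinuity from above; coercivity conditions.

## 1 Introduction

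Consider a metric space $(X,d)$, a nonempty set $D\subseteq X$, and a bifunction $f:D\times D\to\mathbb R$. The associated equilibrium problem, in the terminology of Blum and Oettli [2], asks for

$$\bar x\in D \quad\text{such that}\quad f(\bar x,y)\ge 0 \ \text{ for all } y\in D. \tag{EP}$$

Existence of solutions can be proved without convexity when $f$ satisfies the triangle inequality

$$f(x,y)\le f(x,z)+f(z,y),\qquad \forall x,y,z\in D. \tag{1}$$

As in [5], the class of such bifunctions is denoted by $\mathcal A$.

Bianchi, Kassay, and Pini [1] studied this class through Ekeland's principle and obtained solutions on closed subsets of Euclidean spaces under a weak coercivity condition. Castellani, Pappalardo, and Passacantando [5, Theorem 3.3] extended that result to a metric setting and reduced the continuity requirements to lower semicontinuity from above. Castellani and Giuli [4] later replaced (1) with an estimate of $f$ from below, and treated noncompact domains in reflexive Banach spaces.

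The purpose of this note is to simplify the proof of [5, Theorem 3.3]. The original argument, which is the only one we know in that generality, solves three successive minimization problems and relies on a generalized Weierstrass theorem from [6]. We show directly that a descent sequence leads from any point of $D$ into the compact set of the coercivity condition. A minimizing sequence in that set then gives the solution. Section 2 fixes the assumptions and Section 3 contains the proof.

The ingredients have the following origins. The reduction of (EP) to the minimization of one function appears in [5, Theorem 3.1] and is developed in [4]. The idea of testing coercivity at a point nearest to a fixed centre is used in [1, 5]. The recursive choice of almost optimal points is the standard construction behind the principles of Brezis and Browder [3] and Ekeland [7]; see also Turinici [10], where ordering principles yield results of Weierstrass type. Our contribution is to apply this construction to the distance from the centre, which removes the nested minimizations of [5].

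## 2 Semicontinuity and coercivity conditions

Following [5], we equip $X$ with a topology $\tau$, to which all topological notions refer, and we assume throughout that

- **(A1)** every closed ball $\{x\in X: d(x,y)\le r\}$ is compact;
- **(A2)** $d(\cdot,y)$ is lower semicontinuous for each $y\in X$.

The coercivity condition of [5] reads

$$\begin{gathered}\text{there exist } x_0\in X \text{ and a compact set } C\subseteq D \text{ such that}\\ \forall x\in D\setminus C,\ \exists y\in D \text{ with } d(y,x_0)<d(x,x_0) \text{ and } f(x,y)\le 0.\end{gathered} \tag{2}$$

**Definition 2.1.** [6, 9] A function $\varphi:D\to\mathbb R$ is *lower semicontinuous from above* if $\varphi(u)\le\inf_n\varphi(u_n)$ whenever a sequence $\{u_n\}\subseteq D$ converges to $u\in D$ and $\{\varphi(u_n)\}$ is nonincreasing. It is *upper semicontinuous from below* if $-\varphi$ is lower semicontinuous from above.

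Since this definition is sequential, *compact* will mean *sequentially compact*. This agrees with compactness by open covers in both settings named in [5]: Euclidean spaces and, by the Eberlein–Šmulian theorem, reflexive Banach spaces with the weak topology. Compactness by open covers for a general $\tau$ is treated in Remark 3.3.

The difficulty with Definition 2.1 is that a sublevel set of $\varphi$ need not contain a point nearest to $x_0$.

**Example 2.1.** Let $X=\mathbb R$, $D=[0,+\infty)$, and

$$\varphi(x)=\begin{cases}1&\text{if } x=0,\\ x(x-2)&\text{if } x>0.\end{cases}$$

A sequence in $D$ tending to $0$ with nonincreasing values is eventually equal to $0$, so $\varphi$ is lower semicontinuous from above. The bifunction $f(x,y)=\varphi(y)-\varphi(x)$ belongs to $\mathcal A$ and satisfies (2) with $x_0=0$ and $C=[0,1]$. However, $\{y\in D:\varphi(y)\le\varphi(2)\}=(0,2]$ has no point nearest to $0$.

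For this reason we shall use almost nearest points, and update the level after each choice.

## 3 Existence of equilibria on noncompact sets

We prove a slightly stronger form of [5, Theorem 3.3].

**Theorem 3.1.** *Assume (A1) and (A2). Let $D$ be nonempty and closed, and let $f\in\mathcal A$ satisfy (2). If $f(z,\cdot)$ is lower semicontinuous from above for some $z\in D$, then (EP) has a solution in $C$.*

*Proof.* Put $\varphi=f(z,\cdot)$ and $\rho=d(\cdot,x_0)$. By (1),

$$\varphi(y)-\varphi(x)\le f(x,y),\qquad\forall x,y\in D, \tag{3}$$

so every minimizer of $\varphi$ on $D$ solves (EP).

Take any $u_1\in D$. Given $u_n$, let $S_n=\{y\in D:\varphi(y)\le\varphi(u_n)\}$ and choose $u_{n+1}\in S_n$ almost nearest to $x_0$, in the sense that

$$\rho(u_{n+1})\le\rho(y)+2^{-n},\qquad\forall y\in S_n. \tag{4}$$

Taking $y=u_n$ and summing gives $\rho(u_n)\le\rho(u_1)+1$ for all $n$. By (A1) and the closedness of $D$, a subsequence converges to some $u\in D$. Since $\{\varphi(u_n)\}$ is nonincreasing, Definition 2.1 gives $\varphi(u)\le\varphi(u_n)$ for all $n$.

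If $u\notin C$, then (2) and (3) provide $y\in D$ with $\rho(y)<\rho(u)$ and $\varphi(y)\le\varphi(u)$. This $y$ lies in every $S_n$, so (A2) and (4) yield the contradiction

$$\rho(u)\le\limsup_{n\to\infty}\rho(u_n)\le\rho(y).$$

Hence $u\in C$ and $\varphi(u)\le\varphi(u_1)$.

As $u_1$ was arbitrary, $C$ contains a sequence along which $\varphi$ is nonincreasing and tends to $\inf_D\varphi$. A subsequence converges to some $\bar x\in C$, and Definition 2.1 gives $\varphi(\bar x)\le\inf_D\varphi$. Thus $\bar x$ minimizes $\varphi$ on $D$. $\square$

**Corollary 3.1.** [5, Theorem 3.3] *Assume (A1) and (A2). Let $D$ be nonempty and closed, and let $f\in\mathcal A$ satisfy (2). If $f(x,\cdot)$ is lower semicontinuous from above for every $x\in C$, then (EP) has a solution.*

*Proof.* Apply Theorem 3.1 with any $z\in C$. Such a point exists, because the zero bifunction satisfies the hypotheses of Theorem 3.1 with the same $x_0$ and $C$. $\square$

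**Remark 3.1.** The proof above is simpler than the one in [5] in the following respects.

- (a) In [5] one minimizes a section of $f$ on $C$, then a second section on the intersection of $D$ with a ball, and then $\rho$ on the solution set of the second problem. Here the only exact minimizer constructed is the solution itself.
- (b) The last minimization in [5] requires the set of minimizers of the second problem to be compact. Here no topological property of the sets $S_n$ is needed.
- (c) The proof in [5] calls twice on the Weierstrass theorem of [6], once through the compact case of (EP), and once more on the classical Weierstrass theorem. Here no existence result is quoted, and compactness serves only to extract two subsequences.

**Remark 3.2.** Inequality (1) was used only to obtain (3). This has the following consequences.

- (a) Under (A1), (A2), and (2), with $D$ nonempty and closed, (EP) has a solution in $C$ whenever (3) holds for some $\varphi$ that is lower semicontinuous from above, even if $f\notin\mathcal A$. Estimates of the form (3) are the subject of [4].
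- (b) In Theorem 3.1 one may assume instead that $f(\cdot,z)$ is upper semicontinuous from below for some $z\in D$. Indeed, (1) also gives (3) for $\varphi=-f(\cdot,z)$. This is a noncompact counterpart of [5, Theorem 3.2].

**Remark 3.3.** If compactness is defined by open covers, Definition 2.1 should be stated for nets (see [11] for a comparison of the two notions of semicontinuity). Theorem 3.1 and Corollary 3.1 then hold with the same proofs, reading "subnet" for "subsequence". Subnets are taken along monotone cofinal maps, so the values of $\varphi$ remain nonincreasing and keep the same infimum.

For a general $\tau$, compactness by open covers cannot be combined with the sequential Definition 2.1, because the statement then becomes false. To see this, let $(X,\tau)$ be the Stone–Čech compactification $\beta\mathbb N$, and let $d$ be the discrete metric. Every closed ball is a singleton or $X$, and $d(\cdot,y)$ is the characteristic function of the open set $X\setminus\{y\}$. Hence (A1), in the sense of open covers, and (A2) hold, and so does (2) with $C=D=X$. Define

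$$\varphi(x)=\begin{cases}-x&\text{if } x\in\mathbb N,\\ 0&\text{otherwise,}\end{cases}\qquad f(x,y)=\varphi(y)-\varphi(x).$$

Then $f\in\mathcal A$. Every convergent sequence in $\beta\mathbb N$ is eventually constant [8, Section 3.6], so each $f(x,\cdot)$ satisfies Definition 2.1. Nevertheless (EP) has no solution, since $\varphi$ is unbounded below.
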